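# Weight Decay Selects Logarithmically Many Fourier Features for Modular Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks trained to add modulo $p$ often rely on a handful of Fourier frequencies. Experiments suggest that about $\log p$ are used once the network has a trainable embedding or a second hidden layer. In contrast, the known characterization of margin-maximizing networks has every frequency in use. We prove the logarithmic law for cross-entropy training with Euclidean weight decay, with no assumption on the width or on the shape of the neurons. For a one-hidden-layer ReLU network with a trainable embedding and weight decay $\kappa p^{-2/3}$, the embedding at every critical point has exact rank at most $4\kappa^{-3}\log p$. For small fixed $\kappa$, global minimizers have training error $O(\kappa)$ and embedding rank $\Theta(\log p)$. Without the embedding, nonzero minimizers for prime $p$ give equal weight to all frequencies. We also show that two hidden layers give effective rank $\Theta(\log p)$, and we determine the order of the maximum Euclidean margin at every fixed depth. For two-layer quadratic networks this margin is $\Theta(p^{-3/2}(\log p)^{-1/2})$, and every maximizer has $\Theta(\log p)$ key frequencies.

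## 1 Introduction

Modular addition is a standard test case for feature learning [2]. Trained networks solve it with sinusoids, and Nanda et al. [3] found that a few *key frequencies* account for their performance. McCracken et al. [6] observed a sharp architectural effect. A one-hidden-layer network on one-hot inputs uses all $\lfloor p/2\rfloor$ frequencies. Adding a trainable embedding or a hidden layer makes the count collapse, after which it grows like $\log p$.

Existing theory does not account for this collapse. Morwani et al. [5] proved that quadratic networks maximizing the $L_{2,3}$-normalized margin use every frequency. That norm is not the one penalized by weight decay. Ref. [6] shows that $O(\log p)$ random frequencies *suffice* when neurons are assumed to be sinusoids. This leaves open why a trained network does not use more.

Our starting point is an idea of Wang et al. [1], developed for the adversarial robustness of tensor networks: in a deep homogeneous model, a small Euclidean norm can force low rank in a transformed domain. Their argument balances the layers and compares the solution with a narrow network padded by identity layers. It suits our problem because the addition table is a t-product of one-hot tubes, $e_a*e_b=e_{a+b}$, which the Fourier transform diagonalizes. Their bound controls an average of stable ranks at very large depth. To count features at depth three, we measure the norm against the *information* that the network has acquired about the label. This answers four questions.

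- *Does weight decay limit the number of features?* Yes. With three weight matrices and suitably scaled weight decay, the rank of the embedding at every critical point is proportional to the information acquired, which is at most $\log p$ (Sec. 3).
- *Are there few Fourier frequencies?* Yes. In these networks and in quadratic networks, all neurons together are tuned to $O(\log p)$ frequencies. For quadratic networks and networks with a trainable unembedding, the logits have $\Theta(\log p)$ key frequencies (Sec. 4.1).
- *Does the extra layer cause the collapse?* Yes. Global minimizers learn the task, and those of the plain two-layer ReLU network have a flat spectrum (Sec. 4.2).
- *What remains as weight decay vanishes?* Maximum-margin solutions obey the logarithmic law for large singular values and for key frequencies. In quadratic networks, a flat spectrum loses a factor of order at least $\sqrt{p/\log p}$ in Euclidean margin (Sec. 4.3).

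All proofs are in the appendix.

## 2 Notations and Preliminaries

**Notations.** The modulus $p\ge16$ need not be prime unless stated. Logarithms are natural, $H$ is Shannon entropy, and $\mathrm{MI}$ is mutual information. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $s_i(W)$ for the $i$-th largest singular value. The letters $c,C$ denote positive absolute constants, and subscripts indicate any dependence.

The *effective rank* is $r_{\rm eff}(W)=\|W\|_*^2/\|W\|^2$, with $r_{\rm eff}(0)=0$. The singular values after the first $m$ carry at most a fraction $r_{\rm eff}(W)/m$ of $\|W\|^2$.

### 2.1 Networks with Weight Decay

The input is $x=(a,b)\in\mathbb Z_p^2$ and the label is $y=a+b$. A *ReLU network* with $L\ge2$ weight matrices has logits
$$f=W_Lh_{L-1}+\beta\in\mathbb R^p,\qquad h_l=\sigma_l(z_l),\qquad z_l=W_lh_{l-1},\qquad h_0=(e_a;e_b).$$
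Each $\sigma_l$ is the ReLU or the identity, and at least one is the ReLU. We call $W_2,\dots,W_{L-1}$ the *inner* matrices. All widths are arbitrary. We use three variants.

- With a *trainable embedding*, the first layer is instead $h_1=z_1=(W_1e_a;W_1e_b)$, as in Ref. [6].
- A network has a *trainable unembedding* if $\sigma_{L-1}$ is the identity.
- The *quadratic network* [4, 5] has $L=2$ and $\sigma_1(t)=t^2$.

Let $\theta$ collect the parameters, and put $\|\theta\|^2=\sum_l\|W_l\|^2$ and $q=\operatorname{softmax}(f)$. The training objective is
$$\mathcal L(\theta)+\lambda\|\theta\|^2,\qquad \mathcal L(\theta)=\mathbb E[-\log q_y],\qquad\lambda>0. \tag{1}$$
The output bias $\beta$ is not penalized.

**Assumption 1.** Under the training distribution, each of $a$, $b$ and $y$ takes any given value with probability at most $2/p$, and every label occurs.

We assume this throughout. It holds for the full table and, with high probability, for $Cp\log p$ or more uniform samples. We write $\mathcal L_{\rm all}$ for the loss on the full table.

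Set $(P,D)=(p^{2/L},L)$ for ReLU networks and $(P,D)=(p,3)$ for the quadratic network, so that $D$ is the degree of homogeneity. Define
$$\kappa=\lambda P,\qquad \nu=\|\theta\|^2/P,\qquad I=H(y)-\mathcal L(\theta)\le\log p .$$
We call $I$ the *information* of the network. Theorem 8 shows that $1/P$ is the natural scale of $\lambda$.

**Definition 1 (Critical point).** We call $\theta$ *critical* if zero is a convex combination of backpropagation gradients of (1), where each derivative of a ReLU at zero may be taken to be $0$ or $1$.

This includes all Clarke stationary points, and hence all local minima. Indeed, near $\theta$ the objective is a continuous selection of the smooth functions obtained by freezing an activation pattern compatible with $\theta$. The Clarke subdifferential of such a selection lies in the convex hull of their gradients [17, Prop. 4.3.1].

### 2.2 The Transformed Domain

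Let $\chi_k(t)=e^{2\pi ikt/p}$ and $\hat u(k)=p^{-1}\sum_tu(t)\overline{\chi_k(t)}$. We count frequencies in two ways. The first looks at neurons, as in Refs. [5, 6].

**Definition 2 (Tuning).** Let $\gamma\in(0,1]$. A nonconstant $u:\mathbb Z_p\to\mathbb R$ is *$\gamma$-tuned* to $k\in\{1,\dots,\lfloor p/2\rfloor\}$ if the frequencies $\pm k$ carry at least a fraction $\gamma$ of its variance.

The second looks at logits, and is a variant of the ablations in Ref. [3].

**Definition 3 (Restricted logits).** Let $g(t)=p^{-2}\sum_{a,b}f_{a+b-t}(a,b)$. For $\Lambda=-\Lambda\subseteq\mathbb Z_p\setminus\{0\}$, put
$$f^\Lambda_c(a,b)=\sum_{k\in\Lambda}\hat g(k)\chi_k(a+b-c).$$
Let $\rho(\Lambda)$ be the fraction of $\|W_L\|^2$ that the columns of $W_L$ place on the frequencies in $\Lambda$.

## 3 Rank Bounds at Critical Points

### 3.1 Upper Bounds

Stationarity alone limits the norm.

**Lemma 2 (Norm at critical points).** Every critical point satisfies $\nu\le DI/(2\kappa)$. In a ReLU network, all the norms $\|W_l\|$ are equal.

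It also limits the rank, and next to a linear layer the bound applies to the exact rank.

**Theorem 3 (Low rank at every critical point).** Let $\theta$ be a critical point of a ReLU network with $L\ge3$, and put
$$R=\frac{8}{\kappa^{2}}\Big(\frac{I}{2\kappa}\Big)^{L-2}.$$

(I) Every inner matrix satisfies $r_{\rm eff}(W_l)\le R$.

(II) A trainable embedding satisfies $\operatorname{rank}W_1\le R$.

(III) A trainable unembedding satisfies $\operatorname{rank}W_L\le R$.

### 3.2 Lower Bounds

One frequency of very large amplitude solves the task, so a lower bound must involve the norm. The next theorem needs no stationarity.

**Theorem 4 (Information requires rank).** Consider any ReLU network.

(I) $I\le(L/2+2)\nu$.

(II) Suppose $L\ge3$ and $0<\nu\le AI$ with $A\ge1$. Put $B=AL$. For each inner matrix, the number $m_l$ of singular values with $s_i(W_l)^2\ge P/(64B^{L-1})$ satisfies
$$\frac{I}{2L\log(64B^L)}\le m_l\le 64B^L\,I .$$

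At critical points with $\kappa\le1$ and $I>0$, Lemma 2 allows $A=L/(2\kappa)$. At any fixed depth and fixed $\kappa$, each inner matrix therefore has $\Theta(I)$ large singular values, and they carry a constant fraction of its squared norm. At depth three, Theorems 3 and 4 match.

**Corollary 5 (The logarithmic law).** Let $\theta$ be a critical point of a ReLU network with $L=3$ and $\kappa\le1$. A trainable embedding satisfies
$$\frac{I}{36\log(18/\kappa)}\le\operatorname{rank}W_1\le\frac{4I}{\kappa^3}.$$
A trainable unembedding satisfies the same bounds for $\operatorname{rank}W_3$. In all cases, including that of two ReLU hidden layers, $c_\kappa I\le r_{\rm eff}(W_2)\le4I/\kappa^3$.

**Remark.** For fixed $\kappa$, these ranks are always $O(\log p)$. They are $\Theta(\log p)$ whenever $\mathcal L\le\frac12\log p$, because $H(y)\ge\log(p/2)\ge\frac34\log p$. The bounds do not depend on the embedding dimension, the width, or the method that found the critical point.

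## 4 Implicit Bias towards Few Frequencies

### 4.1 Frequencies of Neurons and of Logits

We first count tuned neurons, however small their weights are.

**Theorem 6 (Few tuned frequencies).** Let $\theta$ be a critical point.

(I) For $L=3$ with a trainable embedding, write the pre-activation of hidden neuron $j$ as $u_j(a)+v_j(b)$. The functions $u_j,v_j$ together are $\gamma$-tuned to at most $4I/(\gamma\kappa^3)$ distinct frequencies. If each is a constant plus a single sinusoid, they use at least $(\operatorname{rank}W_1-1)/2$ frequencies.

(II) For $L=3$ with a trainable unembedding, the columns of $W_3W_2$ together are $\gamma$-tuned to at most $4I/(\gamma\kappa^3)$ frequencies.

(III) In the quadratic network, at most $64I/(\gamma\kappa^3)$ columns of $W_2$ are $\gamma$-tuned to any frequency.

Part (I) proves the $O(\log p)$ count predicted in Ref. [6] for this architecture at fixed $\kappa$. When the neurons are sinusoids, as assumed there, and $\mathcal L\le\frac12\log p$, Corollary 5 makes the count $\Theta(\log p)$.

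The next result shows that Fourier features must be present and that they account for the performance.

**Theorem 7 (Key frequencies).** Consider the quadratic network, or $L=3$ with a trainable unembedding. Suppose $\nu\le A\log p$ with $A\ge1$, and $\mathcal L_{\rm all}(f)\le\frac12\log p$. For $\varepsilon\in(0,1]$, let
$$\Lambda=\{k\ne0:\ |\hat g(k)|\ge(\varepsilon/(32A))^3\}.$$

(I) $\log p/(48^2A)\le|\Lambda|\le32^2A^3\varepsilon^{-2}\log p$.

(II) $\mathcal L_{\rm all}(f^\Lambda)\le\mathcal L_{\rm all}(f)+\varepsilon\log p$, whereas $\mathcal L_{\rm all}(f-f^\Lambda)\ge(1-\varepsilon)\log p$.

(III) $\rho(\Lambda)\ge(48A)^{-3}$.

Thus $\Theta(\log p)$ frequencies retain almost all of the gain over chance. Removing them destroys almost all of that gain, and they hold a constant share of the output weights. By Lemma 2, the norm hypothesis holds at every critical point with $\kappa\le1$, for $A=3/(2\kappa)$.

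### 4.2 Global Minimizers and the Role of the Extra Layer

An *unrestricted minimizer* minimizes (1) over all widths.

**Theorem 8 (Minimizers learn the task).** Unrestricted minimizers exist for every architecture in Sec. 2.1. There is $\kappa_L\in(0,1]$ such that, for $\kappa\le\kappa_L$, each of them satisfies
$$\text{training error}\le CL\kappa,\qquad I\ge\tfrac12\log p,\qquad \nu\le CL\log(p/\kappa).$$
The last two bounds also hold for global minimizers at any fixed widths of at least $C\log(p/\kappa)$. For ReLU networks with $\kappa>L/2+2$, every global minimizer has zero weights.

For small fixed $\kappa$, Corollary 5 therefore gives rank $\Theta(\log p)$ at every global minimizer. Now train on the full table and fix $K$. Throughout the range $p^{-K}\le\kappa\le\kappa_L$, Theorems 4(II) and 7 apply to their respective architectures with $A$ depending only on $K$ and $L$. This covers values of $\kappa$ at which every pair is classified correctly.

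Without the extra layer, convexity gives the opposite behavior.

**Proposition 9 (Flat spectrum at depth two).** Let $p$ be prime, and train the ReLU network with $L=2$ on the full table. At every unrestricted minimizer with nonzero weights, the coefficients $\hat g(k)$, $k\ne0$, are equal and nonzero, and $\operatorname{rank}W_2\ge p-1$.

### 4.3 The Maximum Euclidean Margin

For networks with $\beta=0$, define
$$\Gamma(\theta)=\|\theta\|^{-D}\min_{a,b}\ \min_{c\ne a+b}\big(f_{a+b}(a,b)-f_c(a,b)\big).$$
Let $\Gamma^*$ be its supremum, either over all widths or at fixed widths of at least $C\log p$.

**Corollary 10 (Sharp order of the margin).** For the quadratic network and for ReLU networks, respectively,
$$\Gamma^*=\Theta\big(p^{-3/2}(\log p)^{-1/2}\big),\qquad \Gamma^*=\Theta_L\big(p^{-1}(\log p)^{1-L/2}\big).$$
Suppose $\Gamma(\theta)\ge\eta\Gamma^*$ with $\eta>0$, and scale $\theta$ to have margin $2\log p$. Then $\mathcal L_{\rm all}\le1/p$ and $\nu\le C_{L,\eta}\log p$. Hence Theorems 4(II) and 7 give $\Theta(\log p)$ large singular values and key frequencies for their respective architectures. A quadratic network whose amplitudes $|\hat g(k)|$, $k\neq0$, are all equal has $\Gamma=O(p^{-2})$.

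## 5 Related Works

**Fourier features in modular arithmetic.** Gromov [4] constructed a solution with all frequencies, and Morwani et al. [5] characterized the $L_{2,3}$ margin maximizers. He et al. [7, 8] study how neurons in two-layer networks select frequencies and spread over them. Tan et al. [9] explain a two-dimensional cyclic geometry through a trade-off between separation and complexity. The closest work is Ref. [6], which contributes the logarithmic prediction, its experimental support, and the use of random frequencies to construct solutions.

**Analysis methods.** The comparison with a padded network in Ref. [1] builds on Timor et al. [10]. Fourier quasi-norm penalties arise for linear convolutional networks in Ref. [11]. Balancedness is standard [12], and low-rank consequences of stationarity under weight decay appear in Refs. [13, 14]. Our noisy-observation step adapts the Gaussian-channel argument of El Alaoui and Montanari [15]. We also use the classical size bound for Bohr sets [16] and a width reduction similar to that of Ref. [18].

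To our knowledge, the following points are new.

- Theorems 3 and 6 bound the number of features that a trained network *can have*. Ref. [6] bounds the number that suffices in a sinusoidal model.
- Corollary 5 gives an exact rank, sharp in $p$, at depth three and at every critical point. Refs. [1, 10] bound averaged stable ranks of global optima.
- Corollary 10 treats the Euclidean norm, for which the flat-spectrum solutions of Refs. [4, 5] are polynomially suboptimal.

## 6 Concluding Remarks

The logarithm in the feature count is the entropy of the label. At a critical point, weight decay permits a normalized squared norm of order at most the information acquired. With three weight matrices, the number of surviving directions is proportional to that norm.

**Limitations.** For $L>3$, the number of large singular values is determined up to constants, but our upper bounds on exact and effective rank are only $O((\log p)^{L-2})$. These rank bounds deteriorate polynomially as $\kappa\to0$, and their proofs use the unpenalized output bias. The constants are too large to predict counts at $p\approx100$. We do not prove that individual neurons are pure sinusoids, or that gradient descent avoids uninformative critical points. Attention layers are not covered.

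**Discussions.** Section 3 never uses the group law, so it applies to any table satisfying Assumption 1. It remains open whether the exact embedding rank is $O(\log p)$ at every fixed depth.

# Appendix

Let $w(c)$ be row $c$ of $W_L$, viewed as a column vector. Assumption 1 gives, for ReLU networks,
$$\mathbb E|w(y)|^2\le\frac2p\|W_L\|^2,\qquad \mathbb E|h_l|^2\le\frac4p\prod_{j\le l}\|W_j\|^2\quad(l\ge1). \tag{2}$$
The second bound holds for both kinds of first layer.

## A Upper Bounds at Critical Points

Put $r=e_y-q$. We treat the convex combination in Definition 1 as a random choice of activation pattern and include it in $\mathbb E$. For a ReLU network there are then diagonal $0/1$ matrices $S_l$ with $h_l=S_lz_l$. Define $\delta_L=r$ and $\delta_l=S_lW_{l+1}^\top\delta_{l+1}$. Criticality reads
$$\mathbb E\,r=0,\qquad 2\lambda W_l=\mathbb E[\delta_lh_{l-1}^\top]. \tag{3}$$

With a trainable embedding, write $W_2=(V,V')$, $G=\mathbb E[\delta_2e_a^\top]$ and $G'=\mathbb E[\delta_2e_b^\top]$. The equations for the first two layers become
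$$2\lambda W_1=V^\top G+V'^\top G',\qquad 2\lambda V=GW_1^\top,\qquad 2\lambda V'=G'W_1^\top. \tag{4}$$

**Proof of Lemma 2.** For $l<L$, backpropagation gives $\langle\delta_l,z_l\rangle=\langle r,f-\beta\rangle$. Pairing each stationarity equation with $W_l$ and using $\mathbb Er=0$ yields
$$2\lambda\|W_l\|^2=\mathbb E\langle r,f\rangle\qquad(1\le l\le L).$$
Since $\sum_cr_c=0$, we have $\langle r,f\rangle=\langle r,\log q\rangle=\log q_y+H(q)$. Moreover $\mathbb Eq$ is the law of $y$, so concavity gives $\mathbb EH(q)\le H(y)$. Hence $\mathbb E\langle r,f\rangle\le I$, which proves the ReLU case.

For the quadratic network, let $(u_j;v_j)$ and $w_j$ be the incoming and outgoing weights of neuron $j$, and let $h_{1,j}$ be its activation. The same pairing gives
$$2\lambda|w_j|^2=\mathbb E[h_{1,j}\langle r,w_j\rangle],\qquad |u_j|^2+|v_j|^2=2|w_j|^2. \tag{5}$$
Summing over $j$ gives $2\lambda\|\theta\|^2=3\,\mathbb E\langle r,f\rangle\le3I$. ∎

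**Proof of Theorem 3.** Let $N$ be the common value of $\|W_l\|^2$. Since $P^L=p^2$ and $N/P\le I/(2\kappa)$,
$$\frac{8N^{L-2}}{\lambda^2p^2}=\frac8{\kappa^2}\Big(\frac NP\Big)^{L-2}\le R. \tag{6}$$

**Step 1: Bound the backpropagated signal.** We have $W_L^\top r=w(y)-\sum_cq_cw(c)$. By Jensen's inequality and $\mathbb Eq_c=\Pr(y=c)$, the second term has second moment at most $\mathbb E|w(y)|^2$. Thus $\mathbb E|W_L^\top r|^2\le8N/p$, and
$$\mathbb E|\delta_l|^2\le8N^{L-l}/p\qquad(l<L). \tag{7}$$

**Step 2: Prove (I).** For an inner matrix, (2), (3) and (7) give
$$2\lambda\|W_l\|_*\le\mathbb E\big[|\delta_l||h_{l-1}|\big]\le(32N^{L-1}/p^2)^{1/2}.$$
If $N>0$, square, divide by $4\lambda^2N$, and apply (6). The case $N=0$ is trivial.

**Step 3: Prove (II).** Substituting the last two equations of (4) into the first gives
$$4\lambda^2W_1=W_1(G^\top G+G'^\top G').$$
So $4\lambda^2$ is an eigenvalue of the positive semidefinite matrix in parentheses, with multiplicity at least $\operatorname{rank}W_1$. Also,
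$$\|G\|^2=\sum_{a'}\Pr(a=a')^2\,\big|\mathbb E[\delta_2\mid a=a']\big|^2\le\frac2p\,\mathbb E|\delta_2|^2,$$
and likewise for $G'$. Taking the trace gives $4\lambda^2\operatorname{rank}W_1\le32N^{L-2}/p^2$. Now apply (6).

**Step 4: Prove (III).** Put $F=\mathbb E[rh_{L-2}^\top]$. Then $2\lambda W_L=FW_{L-1}^\top$ and $2\lambda W_{L-1}=W_L^\top F$, so $4\lambda^2W_L=FF^\top W_L$. We have $\mathbb E|r_c|\le4/p$ and $\sum_c|r_c|\le2$. By Cauchy–Schwarz and (2),
$$\|F\|^2\le\sum_c\mathbb E|r_c|\cdot\mathbb E\big[|r_c||h_{L-2}|^2\big]\le\frac8p\,\mathbb E|h_{L-2}|^2\le\frac{32N^{L-2}}{p^2}.$$
Conclude as in Step 3. ∎

## B Lower Bounds from Information

For a random vector $h$ and an observation $Y$, write $\operatorname{mmse}(h\mid Y)=\mathbb E|h-\mathbb E[h\mid Y]|^2$.

**Lemma 11.** For any $Y$ jointly distributed with $x$,
$$I\le\mathrm{MI}(x;Y)+\Big(\tfrac2p\|W_L\|^2\operatorname{mmse}(h_{L-1}\mid Y)\Big)^{1/2}.$$

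*Proof.* Put $\bar h=\mathbb E[h_{L-1}\mid Y]$ and $\bar f=W_L\bar h+\beta$. By convexity of log-sum-exp,
$$\mathcal L\ge\mathbb E\Big[\log\sum_ce^{\bar f_c}-\bar f_y\Big]-\mathbb E\langle w(y),h_{L-1}-\bar h\rangle .$$
The first term is the cross-entropy of a prediction based on $Y$. It is therefore at least $H(y\mid Y)\ge H(y)-\mathrm{MI}(x;Y)$. Bound the second term by Cauchy–Schwarz and (2). ∎

**Lemma 12.** Let $W_l$ be an inner matrix, and suppose $\operatorname{mmse}(h_{l-1}\mid Y)\le\Delta$. For each $t>0$ and integer $m\ge0$, there is $Y'$ with $\mathrm{MI}(x;Y')\le\mathrm{MI}(x;Y)+t$ and
$$\operatorname{mmse}(h_l\mid Y')\le\Delta\Big(\frac{\|W_l\|^2}{m(e^{2t/m}-1)}+s_{m+1}(W_l)^2\Big).$$
The fraction is read as $0$ when $m=0$. In particular, the bound $\Delta\|W_l\|^2/(2t)$ can always be achieved.

*Proof.* Write $h=h_{l-1}$ and $\bar h=\mathbb E[h\mid Y]$. If $m=0$ or $\Delta=0$, take $Y'=Y$ and estimate $h_l$ by $\sigma_l(W_l\bar h)$.

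Otherwise, pad with zero coordinates if necessary, and let $\Pi$ project onto $m$ leading right singular vectors of $W_l$. Let $\zeta$ be an independent standard Gaussian vector in the range of $\Pi$. Set
$$Y'=(Y,\ \Pi h+s\zeta),\qquad s^2=\frac{\Delta}{m(e^{2t/m}-1)}.$$
The vector $\Pi(h-\bar h)+s\zeta$ has second moment at most $\Delta+ms^2$. Gaussians maximize entropy under this constraint, so the added mutual information is at most $\frac m2\log(1+\Delta/(ms^2))=t$.

Estimate $W_lh$ by $W_l(\Pi h+s\zeta)+W_l(1-\Pi)\bar h$. The mean squared error is at most $s^2\|W_l\|^2+s_{m+1}(W_l)^2\Delta$, and applying the $1$-Lipschitz map $\sigma_l$ does not increase it.

For the last claim, take $m$ to be the dimension of $h$ and use $m(e^{2t/m}-1)\ge2t$. ∎

**Proof of Theorem 4.** If $\nu=0$ then $I\le0$, so assume $\nu>0$. Every matrix satisfies $\|W_j\|^2\le P\nu$. Start from a constant $Y$, for which (2) gives $\operatorname{mmse}(h_1\mid Y)\le4P\nu/p$.

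**Step 1: Prove (I).** Apply the last claim of Lemma 12 at each inner layer, and then apply Lemma 11. Using $P^L=p^2$,
$$I\le(L-2)t+\sqrt8\,\nu\Big(\frac{\nu}{2t}\Big)^{(L-2)/2}.$$
Take $t=\nu/2$.

**Step 2: Prove (II).** Take $t=I/(2L)$, so that $(L-2)t\le I/2$ and $\nu/(2t)\le B$. Repeat Step 1, but use the general bound of Lemma 12 at layer $l$. This gives
$$\frac{I^2}4\le8\nu^2B^{L-3}\Big(X+\frac{s_{m+1}(W_l)^2}{P}\Big),\qquad X=\frac{\nu}{m(e^{2t/m}-1)}.$$
Since $\nu\le BI$, the expression in parentheses is at least $1/(32B^{L-1})$.

Choose $m=\lfloor I/(2L\log(64B^L))\rfloor$. If $m=0$ then $X=0$. Otherwise $\xi=2t/m\ge2\log(64B^L)$, and
$$X\le\frac{B\xi}{e^\xi-1}\le Be^{-\xi/2}\le\frac1{64B^{L-1}}.$$
In both cases $s_{m+1}(W_l)^2\ge P/(64B^{L-1})$, which proves the lower bound. The upper bound follows from $\sum_is_i(W_l)^2\le PBI$. ∎

**Proof of Corollary 5.** The upper bounds are Theorem 3. Lemma 2 gives $I\ge0$, and the lower bounds are trivial if $I=0$. Otherwise apply Theorem 4(II) with $A=3/(2\kappa)$, for which $64B^3=(18/\kappa)^3$. Then
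$$\operatorname{rank}W_2\ge m_2\ge\frac{I}{18\log(18/\kappa)}.$$
For an embedding, (4) gives $\operatorname{rank}W_2\le2\operatorname{rank}W_1$. For an unembedding, $2\lambda W_2=W_3^\top F$ gives $\operatorname{rank}W_2\le\operatorname{rank}W_3$. Finally, $\|W_2\|_*\ge m_2\sqrt P/(8B)$ and $\|W_2\|^2\le PI/(2\kappa)$ give $r_{\rm eff}(W_2)\ge c_\kappa I$. ∎

## C Sparsity in the Transformed Domain

### C.1 Proof of Theorem 6

**Step 1: Count the frequencies in a subspace.** Let $T$ be a space of real functions on $\mathbb Z_p$. Let $\Pi$ project onto the space obtained by subtracting from each element of $T$ its mean. Let $\Pi_k$ project onto the real functions with frequencies $\pm k$.

If some element of $T$ is $\gamma$-tuned to $k$, then $\operatorname{tr}(\Pi_k\Pi)\ge\gamma$. These traces are nonnegative and sum to at most $\dim T$. So at most $\dim T/\gamma$ frequencies occur in this way. Taking $T$ to be the row space of $W_1$, or the column space of $W_3$, proves the upper bounds in (I) and (II).

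**Step 2: Prove the lower bound in (I).** Equations (4) give $W_1W_1^\top=V^\top V+V'^\top V'$. Hence
$$W_1W_1^\top W_1=V^\top(VW_1)+V'^\top(V'W_1).$$
The left side has the same row space as $W_1$, and the rows of $VW_1$ and $V'W_1$ are the $u_j$ and $v_j$. If these are constants plus sinusoids with $m$ frequencies in total, then $\operatorname{rank}W_1\le2m+1$.

**Step 3: Prove (III).** Stationarity gives $2\lambda w_j=\mathbb E[h_{1,j}r]$. By (5) and Assumption 1, $\mathbb Eh_{1,j}\le8|w_j|^2/p$. Since $h_{1,j}\ge0$ and $\sum_c|r_c|\le2$,
$$\sum_c|w_j(c)|\le8|w_j|^2/\kappa .$$
The vector $w_j$ has mean zero because $\sum_cr_c=0$. If it is $\gamma$-tuned to $k$, then
$$0<\gamma|w_j|^2\le2p\,|\hat w_j(k)|^2\le\frac{128|w_j|^4}{\kappa^2p}.$$
Thus $|w_j|^2\ge\gamma\kappa^2p/128$. The claim follows from $\sum_j|w_j|^2\le pI/(2\kappa)$. ∎

### C.2 Proof of Theorem 7

In this subsection all averages are uniform.

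**Lemma 13.** For the two architectures of Theorem 7 and any $\Lambda=-\Lambda$ not containing $0$,
$$\sum_{k\in\Lambda}|\hat g(k)|^{2/3}\le\rho(\Lambda)^{1/3}\nu .$$

*Proof.* Let $(u_j;v_j)$ be row $j$ of $W_1$, and put $Q_j(s)=\mathbb E_a\,\sigma_1(u_j(a)+v_j(s-a))$.

For the quadratic network and $k\ne0$, we have $\hat Q_j(k)=2\hat u_j(k)\hat v_j(k)$ and $\hat g(k)=\sum_j\overline{\hat w_j(k)}\hat Q_j(k)$. Subadditivity of $t^{2/3}$, Hölder's inequality over the pairs $(j,k)$, and Parseval's identity give
$$\sum_{k\in\Lambda}|\hat g(k)|^{2/3}\le\frac{2^{2/3}}p\Big(\rho(\Lambda)\|W_2\|^2\sum_j|u_j|^2\sum_j|v_j|^2\Big)^{1/3}\le\rho(\Lambda)^{1/3}\nu .$$

For the ReLU $\sigma$, let $J_u$ be the indicator of the interval between $0$ and $u$. Then
$$\sigma(u+v)=\sigma(u)+\sigma(v)-\int J_u(t)J_{-v}(t)\,dt .$$
The first two terms contribute only to $\hat Q_j(0)$. For each $t$, the integrand contributes the convolution of the indicators $a\mapsto J_{u_j(a)}(t)$ and $b\mapsto J_{-v_j(b)}(t)$. By Parseval, the absolute Fourier coefficients of this convolution sum to at most the average of the two densities. Integrating over $t$,
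$$\sum_{k\ne0}|\hat Q_j(k)|\le\frac{\mathbb E_a|u_j(a)|+\mathbb E_b|v_j(b)|}2\le\frac{|(u_j;v_j)|}{\sqrt{2p}} .$$
So $Z=W_2Q$ satisfies $\sum_{k\ne0}|\hat Z(k)|\le\|W_2\|\|W_1\|/\sqrt{2p}$. For $k\neq0$ we have $|\hat g(k)|\le|\hat w(k)||\hat Z(k)|$, and Hölder's inequality gives
$$\sum_{k\in\Lambda}|\hat g(k)|^{2/3}\le\Big(\frac{\rho(\Lambda)\|W_3\|^2}p\Big)^{1/3}\Big(\frac{\|W_2\|^2\|W_1\|^2}{2p}\Big)^{1/3}\le\rho(\Lambda)^{1/3}\nu .\qquad∎$$

**Lemma 14.** Put $\ell(g)=\log\sum_te^{g(t)-g(0)}$. For any logits $f$,
$$\mathcal L_{\rm all}(f)\ge\ell(g)\ge\log p-8\sum_{k\ne0}\log(1+|\hat g(k)|).$$

*Proof.* The first inequality is Jensen's inequality applied to the vectors $(f_{a+b-t}(a,b))_t$.

For the second, let $\varrho_k=1/(1+|\hat g(k)|)$. By averaging, some translate of the box $\prod_{k\ne0}[0,\varrho_k)$ in the torus contains at least $p\prod_k\varrho_k$ of the points $(kt/p)_{k\ne0}$. Subtracting one of these points from each gives at least that many $t$ with $|\chi_k(t)-1|\le2\pi\varrho_k$ for all $k\ne0$. For each such $t$,
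$$g(0)-g(t)\le2\pi\sum_{k\ne0}\frac{|\hat g(k)|}{1+|\hat g(k)|}\le2\pi\sum_{k\ne0}\log(1+|\hat g(k)|).$$
Keep only these $t$ in $\ell(g)$, and use $1+2\pi\le8$. ∎

**Proof of Theorem 7.** Put $\tau=(\varepsilon/(32A))^3$. Lemma 13 gives $|\Lambda|\le\tau^{-2/3}\nu$, which is the upper bound in (I). It also gives
$$T:=\sum_{k\notin\Lambda\cup\{0\}}|\hat g(k)|\le\tau^{1/3}\nu\le\frac\varepsilon{32}\log p .$$

Deleting these frequencies changes each $g(t)-g(0)$ by at most $2T$. Hence $\mathcal L_{\rm all}(f^\Lambda)\le\ell(g)+2T\le\mathcal L_{\rm all}(f)+2T$. Lemma 14 applied to $f-f^\Lambda$ gives $\mathcal L_{\rm all}(f-f^\Lambda)\ge\log p-8T$. This proves (II).

Next apply Lemma 14 to $f$, using $8T\le\frac14\log p$ and $\log(1+s)\le\frac32\log(1+s^{2/3})$. We obtain
$$\sum_{k\in\Lambda}\log(1+|\hat g(k)|^{2/3})\ge\frac{\log p}{48}.$$
By $\log(1+s)\le\sqrt s$, Cauchy–Schwarz and Lemma 13, the left side is at most $\sqrt{|\Lambda|\nu}$. This gives the lower bound in (I). By $\log(1+s)\le s$, it is also at most $\rho(\Lambda)^{1/3}\nu$, which gives (III). ∎

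## D Global Minimizers and Maximum Margin

We compare with random Fourier neurons, padded to depth $L$ in the manner of Refs. [1, 10].

**Lemma 15.** Fix any architecture of Sec. 2.1.

(I) There are random logits $\varphi$ with $|\varphi_c(a,b)|\le4$ and $\mathbb E\varphi_c(a,b)=\mu\mathbf 1\{c=a+b\}$, where $\mu\ge1/8$. For $\alpha\in[0,1]$, the logits $\alpha\varphi$ are computed with at most two units per hidden layer, $\beta=0$ and $\nu\le2L$.

(II) For each integer $n\ge C\log p$, some network with widths at most $2n$, $\beta=0$ and $\nu\le2Ln$ has margin at least $n/16$ on every pair.

Here a unit of an embedding layer means a row of $W_1$.

*Proof.* Draw $k\in\mathbb Z_p$ and phases $\xi,\xi'$ uniformly and independently, and put $\vartheta_a=2\pi ka/p$. With $\sigma$ the ReLU or the square, define
$$\varphi_c(a,b)=\sigma\big(\cos(\vartheta_a+\xi)+\cos(\vartheta_b+\xi')\big)\cos(\vartheta_c+\xi+\xi').$$
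Put $X=\vartheta_a+\xi$ and $X'=\vartheta_b+\xi'$. By the symmetry $(X,X')\mapsto(-X,-X')$, the average over the phases is $\mu\cos\vartheta_{a+b-c}$, where
$$\mu=\mathbb E[\sigma(\cos X+\cos X')\cos(X+X')].$$
Averaging over $k$ then gives $\mu\mathbf 1\{c=a+b\}$.

For the square, $\mu=1/2$. For the ReLU, the linear part of $\sigma(t)=(t+|t|)/2$ contributes nothing, and
$$\tfrac12|\cos X+\cos X'|=\big|\cos\tfrac{X+X'}2\big|\,\big|\cos\tfrac{X-X'}2\big|.$$
The angles $X\pm X'$ are independent and uniform modulo $2\pi$, so $\mu=\frac2{3\pi}\cdot\frac2\pi>\frac18$.

To compute $\alpha\varphi$, store the two input cosines in $W_1$, add them, and pass the resulting scalar through unit weights. ReLUs after the first act as the identity. Then $\|W_1\|^2\le2p$, $\|W_L\|^2\le p$, and each inner matrix has squared norm at most $2$. This suffices for the quadratic network. In a ReLU network, multiply $W_1$ and $W_L$ by $p^{1/L-1/2}$ and each inner matrix by $p^{1/L}$. The logits are unchanged, and now $\nu\le2L$.

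For (II), place $n$ independent copies of $\varphi$ in parallel. Each margin is a sum of $n$ independent variables in $[-8,8]$ with mean at least $1/8$. By Hoeffding's inequality, it falls below $n/16$ with probability at most $\exp(-n/2^{15})$. Take a union bound over at most $p^3$ triples. ∎

**Proof of Theorem 8.**

**Step 1: Existence.** Fix a hidden layer, and multiply the incoming and outgoing weights of its unit $j$ by $t_j^{1/2}$, or by $t_j^{1/3}$ in the quadratic network. The next layer's pre-activations are affine in $t\ge0$, and $\|\theta\|^2$ is concave and nonnegative in $t$. Over the polyhedron of those $t$ that preserve the pre-activations, the norm is minimized at a vertex. A vertex has at most $p^2d$ nonzero coordinates, where $d$ is the next layer's width.

Working downwards from the output therefore bounds all widths in terms of $p$ and $L$. At bounded widths, (1) is coercive modulo constant shifts of $\beta$, because every label occurs. So the minimum is attained.

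**Step 2: Loss and norm.** Use Lemma 15(II) with $n=\lceil C\log(p/\kappa)\rceil$. That network has loss at most $pe^{-n/16}\le\kappa$. Every global minimizer at widths of at least $2n$, and every unrestricted minimizer, therefore satisfies
$$\mathcal L+\kappa\nu\le CL\kappa\log(p/\kappa).$$
This bounds $\nu$. For $\kappa_L$ small enough it also gives $\mathcal L\le\frac14\log p$, and hence $I\ge\frac12\log p$.

**Step 3: Training error.** Add $\alpha\varphi$ in parallel to an unrestricted minimizer, with $\alpha=2^{-10}$. The loss at an input changes by
$$\log\sum_cq_ce^{\alpha(\varphi_c-\varphi_y)}\le\sum_{c\ne y}q_c\big(e^{\alpha(\varphi_c-\varphi_y)}-1\big).$$
Since $e^s-1\le s+s^2$ for $|s|\le1$, the expectation over $\varphi$ is at most
$$(1-q_y)(-\alpha/8+64\alpha^2)=-2^{-14}(1-q_y).$$
The penalty increases by at most $2L\kappa$. Minimality forces $\mathbb E(1-q_y)\le2^{15}L\kappa$. An error or a tie implies $q_y\le1/2$, so the training error is at most $2^{16}L\kappa$.

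**Step 4: Large $\kappa$.** The objective equals $H(y)-I+\kappa\nu$, and zero weights attain $H(y)$. If $\kappa>L/2+2$, Theorem 4(I) shows that nonzero weights give a larger value. ∎

**Proof of Proposition 9.** Given two minimizers, place them in parallel, divide all weights by $\sqrt2$, and average the biases. This averages both the logits and the squared norms. Log-sum-exp is strictly convex modulo constants, so all minimizers have the same logits after centering over $c$.

The problem is invariant under the maps $(a,b,c)\mapsto(ma+s,\ mb+s',\ mc+s+s')$ with $m\ne0$. For prime $p$ these maps have two orbits, namely $c=a+b$ and $c\ne a+b$. The centered logits are therefore $\alpha(\mathbf 1\{c=a+b\}-1/p)$ for some $\alpha$.

We have $\alpha\ne0$, since otherwise zero weights would do better. Thus $\hat g(k)=\alpha/p$ for all $k\neq0$. Differences of centered logit vectors span $p-1$ dimensions, so $\operatorname{rank}W_2\ge p-1$. ∎

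**Proof of Corollary 10.** Take the training distribution to be the full table. Lemma 15(II) with $n=\lceil C\log p\rceil$ gives
$$\Gamma^*\ge c_L\log p\,(P\log p)^{-D/2}.$$

Conversely, scale any network of positive margin to have margin $2\log p$. Then $\mathcal L_{\rm all}\le1/p$, so $I\ge\frac12\log p$. For ReLU networks, Theorem 4(I) gives $\nu\ge c_L\log p$. For the quadratic network, Lemmas 13 and 14 give $I\le12\nu$, with the same conclusion. Since $\Gamma=2\log p\,(P\nu)^{-D/2}$, this proves the matching upper bound. The same identity shows that $\Gamma\ge\eta\Gamma^*$ implies $\nu\le C_{L,\eta}\log p$.

Finally, suppose a quadratic network has $|\hat g(k)|=\alpha$ for all $k\ne0$. Its margin is at most
$$g(0)-\frac1{p-1}\sum_{t\ne0}g(t)=\frac p{p-1}\sum_{k\ne0}\hat g(k)\le p\alpha .$$
Lemma 13 gives $\|\theta\|^2\ge p(p-1)\alpha^{2/3}$. Hence $\Gamma\le p\,(p(p-1))^{-3/2}=O(p^{-2})$. ∎
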